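# Near-optimal learning of quantum many-body systems with constant-size measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the coefficients of an $n$-qubit lattice Hamiltonian from copies of its Gibbs state at inverse temperature $\beta$. Anshu, Arunachalam, Kuwahara and Soleimanifar showed that polynomially many copies and local measurements suffice. Later algorithms reach error $\varepsilon$ in every coefficient with about $\varepsilon^{-2}\log n$ copies, but at low temperature in two or more dimensions they jointly measure regions of diameter proportional to $\log(1/\varepsilon)$. We show that this growth is unnecessary. For every $\gamma>0$, in every dimension and at every $\beta\ge1$, $e^{\mathcal O(\beta)}\varepsilon^{-2-\gamma}\log n$ copies suffice with measurements whose size is independent of $n$ and $\varepsilon$. The optimal count $e^{\mathcal O(\beta)}\varepsilon^{-2}\log n$ is reached with diameter $\mathrm{poly}(\beta,\log\log(1/\varepsilon))$. All other processing is classical and, at fixed temperature, nearly linear in the amount of data.

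The proof has two new ingredients: a test of thermal equilibrium confined to a bounded time window, and an unbiased estimator for time-evolved local operators that measures only bounded blocks.

## 1 Introduction

A many-body system in thermal equilibrium carries a complete record of its interactions. In *quantum Hamiltonian learning* one tries to read this record. The Hamiltonian and its Gibbs state are
$$H(\mu)=\sum_{a=1}^m\mu_aE_a,\qquad \rho_\beta(\mu)=\frac{e^{-\beta H(\mu)}}{\operatorname{tr}e^{-\beta H(\mu)}},$$
where the local terms $E_a$ are known and the coefficients $\mu_a$ are not.

Anshu, Arunachalam, Kuwahara and Soleimanifar [AAKS20] proved that, on a lattice and at fixed $\beta$, local measurements on $\mathcal O(m^3\varepsilon^{-2}\log m)$ copies determine $\mu$ to $\ell_2$ error $\varepsilon$. They left open both an efficient algorithm and an $\ell_\infty$ guarantee from $\mathcal O(\log n)$ copies. These have since been obtained [CAN25, Ber26, WYC26, Yan26], but with a stronger measuring device, which acts jointly on about $\log^D(1/\varepsilon)$ qubits in dimension $D$. Whether smaller measurements suffice is asked in [CAN25, Section I.C] and [Yan26, Section 1.3]. There are two reasons to care.

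**Physics perspective.** A classical interaction can be read, to any accuracy, from the statistics of a fixed neighborhood. Quantum Gibbs states are only approximately Markov, and the identities that replace conditional independence have tails. It is natural to ask whether these tails force larger and larger entangled measurements.

**Verification of devices.** A measurement on bounded blocks is a circuit of bounded depth followed by readout. If such measurements suffice, a Gibbs sampler can be calibrated more accurately by running more shots, without a larger apparatus.

## 2 Main result

Let $\Lambda\subset\mathbb Z^D$ be a set of $n$ qubits, and let $d$ be the $\ell_\infty$ distance. The terms $E_1,\dots,E_m$ are distinct non-identity Pauli strings whose supports have diameter at most $r$, with $r\ge1$. All constants depend only on $D$ and $r$. In particular $m=\mathcal O(n)$.

**Problem 1 (Hamiltonian learning).** Given $\beta$ and copies of $\rho_\beta(\mu)$ with $\mu\in[-1,1]^m$, output $\hat\mu$ such that $\|\hat\mu-\mu\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

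**Definition 2.** A *measurement of range $L$* chooses disjoint sets of qubits, each of diameter at most $L$, and a Hermitian observable on each set. It measures these observables projectively on one copy, and discards the copy. The choices may depend on classical randomness and on outcomes from earlier copies.

**Theorem 3 (Learning with constant-size measurements).** Let $\beta\ge1$ and $\varepsilon,\delta,\gamma\in(0,1/2]$. Problem 1 can be solved with
$$N=\frac{e^{\mathcal O(\beta)}}{\varepsilon^{2+\gamma}}\log\frac n\delta\quad\text{copies and measurements of range}\quad L=\mathcal O\Big(\big(\beta\log(\beta/\gamma)\big)^{D+1}\Big).$$
The rest of the algorithm is classical and takes expected time $2^{\mathcal O(L^D)}\,nN$. The constants do not depend on $\gamma$.

Time is counted in operations on real numbers, with diagonalization of a $k$-qubit matrix costing $2^{\mathcal O(k)}$. Choosing $\gamma=1/(2+\log(1/\varepsilon))$ gives the following.

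**Corollary 4 (Optimal sample complexity).** For $\beta\ge1$, Problem 1 can be solved with $e^{\mathcal O(\beta)}\varepsilon^{-2}\log(n/\delta)$ copies and measurements of range $\mathrm{poly}(\beta,\log\log(1/\varepsilon))$. At fixed $\beta$ the expected time is $n\,\varepsilon^{-2-o(1)}\log(n/\delta)$.

Arbitrary measurements need $\Omega(e^{2\beta}\beta^{-2}\varepsilon^{-2}\log(n/\delta))$ copies in the worst case [HKT24, Theorem 5.3]. So Corollary 4 is tight up to the constant multiplying $\beta$.

For $\beta<1$, apply the theorem to $\beta\mu$ at inverse temperature $1$ with accuracy $\beta\varepsilon$. For $\ell_2$ error, as in [AAKS20], replace $\varepsilon$ by $\varepsilon/\sqrt m$. This gives $e^{\mathcal O(\beta)}(m/\varepsilon^2)^{1+\gamma/2}\log(n/\delta)$ copies, with the same constant range and polynomial time.

## 3 Proof overview

We keep a guess $K=H(\nu)$ and move $\nu$ against a measurable vector, the *score*, which vanishes at $\nu=\mu$. Scores come from the Kubo–Martin–Schwinger (KMS) condition and are built from operators $A(t)=e^{itK}Ae^{-itK}$. Two effects make them spread as $\varepsilon\to0$. The relevant times $t$ grow, and at any fixed time $A(t)$ has spatial tails.

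### 3.1 A test in a bounded time window

The KMS condition allows any time filter that is analytic and decaying in a strip of width $\beta$. We use one containing the factor $e^{-M\cosh(t/\beta)}$. With $M\approx\gamma\log(1/\varepsilon)$ it falls below $\varepsilon$ at $|t|\approx\beta\log(1/\gamma)$. It costs a factor $e^{\mathcal O(M)}=\varepsilon^{-\mathcal O(\gamma)}$ in variance.

This is not yet enough. The usual proof that the score points toward $\mu$ needs a second time average, against a kernel that decays only exponentially. We use that average just to reach constant accuracy.

After that we use a dichotomy. If the error $K-H(\mu)$ nearly commutes with $H(\mu)$, the second average is not needed. If it does not, the strictly local observables $[K,[K,E_a]]$ detect it. A weighted sum of the two tests covers all cases (Section 6).

### 3.2 Measuring the tails without truncating them

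We expand $A(t)$ over connected clusters of cells of side $\mathcal O(t)$. A cluster of $j$ cells has weight exponentially small in $j$. We sample a cluster first, and only then choose a grid of blocks that cuts few of its interactions. Expanding in the cut interactions gives tensor products over the blocks.

The cost of cutting also grows exponentially in $j$. The key estimate, Claim 13, shows that the small weight of the cluster survives the cutting and pays for it (Section 7).

## 4 Further discussions

### 4.1 Connection to previous work

The table lists results that hold in all dimensions and at all $\beta\ge1$, for constant $\delta$.

| Work | Norm | Copies | Measurement range | Efficient |
|---|---|---|---|---|
| [AAKS20] | $\ell_2$ | $e^{\mathrm{poly}(\beta)}m^3\varepsilon^{-2}\log m$ | $\mathcal O(1)$ | no |
| [JW27] | $\ell_2$ | $e^{\mathcal O(\beta)}m\varepsilon^{-2}$ | $\mathcal O(1)$ | no |
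| [BLMT24, Nar24] | $\ell_\infty$ | $\mathrm{poly}(n,\varepsilon^{-\beta^2})$ | Pauli measurements | yes |
| [CAN25, Ber26, WYC26] | $\ell_\infty$ | $\tilde{\mathcal O}(e^{\mathrm{poly}(\beta)}\varepsilon^{-2}\log n)$ | $\mathrm{poly}(\beta)\log\frac1\varepsilon$ | yes |
| [Yan26] | $\ell_\infty$ | $\tilde{\mathcal O}(e^{\mathcal O(\beta)}\varepsilon^{-2}\log n)$ | $\mathcal O(\beta^2+\beta\log\frac1\varepsilon)$ | yes |
| Theorem 3 | $\ell_\infty$ | $e^{\mathcal O(\beta)}\varepsilon^{-2-\gamma}\log n$ | $\mathrm{poly}(\beta,\log\frac1\gamma)$ | yes |
| Corollary 4 | $\ell_\infty$ | $e^{\mathcal O(\beta)}\varepsilon^{-2}\log n$ | $\mathrm{poly}(\beta,\log\log\frac1\varepsilon)$ | yes |

Optimal learning from local Pauli measurements is known at high temperature [HKT24] and on chains [Chains26]. We do not improve the $\ell_2$ copy count of [JW27], which comes with neither an efficient algorithm nor a $\log n$ bound in $\ell_\infty$. Our gain over [Yan26] is in the dependence on $\varepsilon$. Our range and running time depend less favorably on $\beta$.

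Several ideas below come from earlier work.

- The coarse score is a version of the stationarity test of [Ber26]. Its positivity is the entropy production formula of [BCV25].
- The temperature-independent bandwidth, the filtered Pauli twirl and the projected iteration appear in [Yan26].
- Lemma 11 is a variant of estimates in [CAN25, Yan26, JW27]. Its Gram matrix step appears in [JW27].
- Commutator tests go back to [BAL19]. They are used to simplify a KMS test in [BLMT24].
- Doubly exponential cutoffs are a classical tool in analytic continuation.
- Cell expansions with exponential-in-volume tails are developed in [MYLZ25]. Cutting interactions between subsystems is studied in [PHOW20, HL25]. Shifting a grid is the technique of [HM85].

The new parts are the bounded-window test (Theorem 10(b)), the estimator whose range and variance are both independent of the accuracy (Theorem 12), and their combination.

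### 4.2 Open questions

We do not know whether a constant range is compatible with $\gamma=0$. Our range grows with $\beta$, so the strongest form of the question in [CAN25], with a range independent of temperature, remains open. The grid argument also does not extend to expander graphs.

## 5 Preliminaries

### 5.1 Notation

Throughout, $\beta\ge1$, $H=H(\mu)$ and $\rho=\rho_\beta(\mu)$. For a guess $\nu\in[-1,1]^m$ we write
$$K=H(\nu),\qquad w=\nu-\mu,\qquad W=K-H,\qquad O(z)=e^{izK}Oe^{-izK}.$$
A superscript $H$ means that $H$ replaces $K$ in the evolution.

The filter has a parameter $M\ge1$. The letter $C$ denotes a constant, and $\Gamma$ denotes a quantity of the form $e^{C(\beta+M)}$. Both may change from line to line unless they carry a subscript.

The KMS inner product is $\langle O,O'\rangle_\rho=\operatorname{tr}(\rho^{1/2}O^\dagger\rho^{1/2}O')$. Hölder's inequality gives
$$|\operatorname{tr}(O\rho^{1/2+s}O'\rho^{1/2-s})|\le\|O\|\|O'\|\qquad(|s|\le1/2).\tag{1}$$

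Let $\mathcal P$ be the set of non-identity Pauli strings of diameter at most $2r$, and $\mathcal A\subset\mathcal P$ the single-qubit ones. Each $P\in\mathcal P$ is assigned a site $x_P$ in its support, and $x_a=x_{E_a}$. Functions of sites are applied to $P$ and $a$ through these sites. A Pauli string is *near* $x$ if it is supported within distance $2r$ of $x$.

### 5.2 Weighted norms

Put $p=2D+2$ and $k(x,y)=(1+d(x,y))^{-p}$. Then
$$\sum_y\sqrt{k(x,y)}\le C,\qquad \sum_zk(x,z)k(z,y)\le Ck(x,y).$$
For a center $o\in\Lambda$ and a scale $R\in[1,\infty]$, define
$$\omega(x)=(1+d(x,o)/R)^{-(D+1)},\qquad\langle u,u'\rangle_\omega=\sum_P\omega_P^2\,\overline{u_P}\,u'_P .$$
The triangle inequality gives $\omega(x)/\omega(y)\le(1+d(x,y)/R)^{D+1}$, and the same with $x,y$ exchanged. Hence
$$|\omega(x)/\omega(y)-1|\le(1+d(x,y))^{D+1}/R.\tag{2}$$
Schur's test bounds the norm of a matrix by its largest absolute row or column sum. Together with (2) it gives the next fact.

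**Fact 5.** Let $J$ be a matrix indexed by subsets of $\mathcal P$ with $|J_{PP'}|\le\theta\,k(P,P')$. Then $\|\omega J\omega^{-1}-J\|\le C\theta/R$ and $\|Ju\|_\omega\le C\theta\|u\|_\omega$.

### 5.3 Lieb–Robinson bounds and the filter

**Fact 6 ([LR72, NS06]).** There is a constant $v_{\rm LR}$ such that, for every $\nu\in[-1,1]^m$, all real $t$, and all $O,O'$ supported on $X,X'$,
$$\|[O(t),O']\|\le2\|O\|\|O'\|\,|X||X'|\,e^{v_{\rm LR}|t|-d(X,X')}.$$

We also use Duhamel's bound for Hermitian $K,K'$:
$$\|e^{itK}Oe^{-itK}-e^{itK'}Oe^{-itK'}\|\le|t|\sup_{|s|\le|t|}\|[K-K',e^{isK'}Oe^{-isK'}]\|.\tag{3}$$

Let $\Omega\ge1$ be a constant, to be fixed in Lemma 11. Define
$$f(z)=\frac1{\mathcal N}\Big(\frac{\sin\Omega z}{\Omega z}\Big)^{p+4}e^{-M\cosh(z/\beta)},\qquad\tilde P=\int_{\mathbb R} f(t)P(t)\,dt,$$
where $\mathcal N$ makes $f$ a probability density on $\mathbb R$. Note that $\tilde P$ is Hermitian when $P$ is. The next lemma is proved in Appendix A.

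**Lemma 7 (Properties of the filter).** For $|\operatorname{Im}z|\le\beta/2$,
$$|f(z)|\le\Gamma e^{-\frac M2\cosh(\operatorname{Re}z/\beta)},\qquad\tilde P(z)=\int f(t-z)P(t)\,dt.\tag{4}$$
For such $z$, and Pauli strings $P$ near $x$ and $Q$ near $y$:

1. $\|\tilde P\|\le1$, $\|\tilde P-P\|\le C/\Omega$ and $\|[\tilde P-P,Q]\|\le Ck(x,y)/\Omega$, with $C$ independent of $\Omega$.
2. $\|\tilde P(z)\|\le\Gamma$ and $\|[\tilde P(z),Q]\|\le\Gamma(1+|\operatorname{Re}z|)^pk(x,y)$.
3. If $\operatorname{Re}z=0$, then $\|[\tilde P(z),\tilde Q]\|\le\Gamma k(x,y)$ and $\|[\tilde P(z)-\tilde P^H(z),Q]\|\le\Gamma\sqrt{\|w\|_\infty k(x,y)}$.

### 5.4 From a monotone score to a learning algorithm

**Definition 8.** Fix $R$ and $\Gamma_0\ge1$. A map $G:[-1,1]^m\to\mathbb R^m$ is *$\Gamma_0$-monotone at $\nu$* if, for every center $o$,
$$\langle w,G(\nu)\rangle_\omega\ge\Gamma_0^{-1}\|w\|_\omega^2,\qquad\|G(\nu)\|_\omega\le\Gamma_0\|w\|_\omega,\qquad\|(1,\dots,1)\|_\omega\le\Gamma_0 .$$

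**Lemma 9 (One stage).** Let $0<\varepsilon''\le\varepsilon'$. Suppose $G$ is $\Gamma_0$-monotone wherever $\|w\|_\infty\le2\Gamma_0\varepsilon'$. Start from a guess with $\|w\|_\infty\le\varepsilon'$, and repeat the following step $\lceil2\Gamma_0^4\log(2\Gamma_0\varepsilon'/\varepsilon'')\rceil$ times:

> Obtain $\hat G$ with $\|\hat G-G(\nu)\|_\infty\le\eta:=\varepsilon''/(4\Gamma_0^2)$. Replace $\nu$ by $\nu-\Gamma_0^{-3}\hat G$, clipping each coordinate to $[-1,1]$.

Then the final guess has $\|w\|_\infty\le\varepsilon''$.

*Proof.* Where $G$ is monotone, expanding the square gives $\|w-\Gamma_0^{-3}G\|_\omega^2\le(1-\Gamma_0^{-4})\|w\|_\omega^2$. The estimation error adds at most $\Gamma_0^{-2}\eta$ to the norm, and clipping increases no $|w_a|$. After $h$ such steps, for every center,
$$\|w\|_\omega\le(1-\Gamma_0^{-4}/2)^h\,\Gamma_0\varepsilon'+\varepsilon''/2 .$$
Choosing $o=x_a$ shows that $|w_a|$ obeys the same bound. By induction the iterates stay in the region where $G$ is monotone. The stated number of steps makes the first term at most $\varepsilon''/2$. ∎

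## 6 Monotonicity of the scores

For $A\in\mathcal A$ and real $t$, let
$$\phi_{aA}(t)=2\operatorname{Re}\operatorname{tr}\big(\rho\,\tilde A(t-i\beta/2)\,[\tilde A(t),E_a]\big),\qquad g(t)=\frac1{\beta\cosh(2\pi t/\beta)} .$$
The *coarse* and *fine* scores are
$$G^{\rm c}_a(\nu)=\sum_{A}\int g(t)\phi_{aA}(t)\,dt,\qquad G^{\rm f}_a(\nu)=\sum_{A}\phi_{aA}(0)+\lambda\operatorname{tr}\big(\rho\,[K,[K,E_a]]\big).$$

**Theorem 10.** There is a constant $C_0$ such that, with $\Gamma_0=e^{C_0(\beta+M)}$ and suitable $\lambda,R$ of the form $e^{C(\beta+M)}$:

(a) $G^{\rm c}$ is $\Gamma_0$-monotone at every $\nu\in[-1,1]^m$;

(b) $G^{\rm f}$ is $\Gamma_0$-monotone at every $\nu\in[-1,1]^m$ with $\|w\|_\infty\le1/\Gamma_0$.

Since $\|(1,\dots,1)\|_\omega^2\le CR^D$, only the first two conditions of Definition 8 need proof.

### 6.1 Recovering coefficients from commutators

**Lemma 11.** Let $\Omega$ be a large enough constant. For every $Y=\sum_{P\in\mathcal P}y_PP$ with complex coefficients, every guess $\nu$ and every weight $\omega$,
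$$\sum_{A}\omega_A^2\|[\tilde A,Y]\|_\rho^2\ge\Gamma^{-1}\|y\|_\omega^2,\qquad\|Y\|_\rho^2\ge\Gamma^{-1}\|y\|_2^2 .$$

*Proof.* For $P\in\mathcal P$, choose $A_P\in\mathcal A$ at $x_P$ that anticommutes with $P$. Let $Q$ be a uniformly random Pauli string near $x_P$, and put $U=QPA_P$. For all $P'\in\mathcal P$,
$$\tfrac12\mathbb E_Q\,U[A_P,P']Q=\delta_{PP'}\mathbb 1.\tag{5}$$
Indeed, if $P'$ commutes with $A_P$, both sides vanish. Otherwise $P'$ is near $x_P$, and the left side is $\mathbb E_Q\,QPP'Q$.

Define the linear functional
$$\mathcal D_P(Y)=\tfrac12\mathbb E_Q\operatorname{tr}\big(\rho\,\tilde U^H[\tilde A_P,Y]\tilde Q^H\big).$$
By (5) and Lemma 7(1), $|\mathcal D_P(P')-\delta_{PP'}|\le Ck(P,P')/\Omega$. By Fact 5 we can fix $\Omega$ so that, for all weights,
$$\sum_P\omega_P^2|\mathcal D_P(Y)|^2\ge\tfrac14\|y\|_\omega^2.\tag{6}$$

We have $\tilde Q^H\rho\,\tilde U^H=\rho^{1/2}\Theta\rho^{1/2}$, where $\Theta=\tilde Q^H(-i\beta/2)\,\tilde U^H(i\beta/2)$ has norm at most $\Gamma$. Therefore
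$$|\mathcal D_P(Y)|=\tfrac12\big|\mathbb E_Q\langle\Theta^\dagger,[\tilde A_P,Y]\rangle_\rho\big|\le\Gamma\|[\tilde A_P,Y]\|_\rho .$$
Each $A$ equals $A_P$ for at most $C$ strings $P$, so (6) gives the first inequality.

For the second, take $K=H$. By cyclicity of the trace, $\mathcal D_P(Y)=\langle Z_P,Y\rangle_\rho$ for every operator $Y$, where
$$Z_P^\dagger=\tfrac12\mathbb E_Q\big(\Theta\,\tilde A_P(i\beta/2)-\tilde A_P(-i\beta/2)\,\Theta\big).$$
The Leibniz rule and Lemma 7(2,3) give
$$|\langle Z_P,Z_{P'}\rangle_\rho|=|\mathcal D_P(Z_{P'})|\le\|[\tilde A_P,Z_{P'}]\|\le\Gamma k(P,P').$$
So the Gram matrix of the $Z_P$ has norm at most $\Gamma$, which implies $\sum_P|\mathcal D_P(Y)|^2\le\Gamma\|Y\|_\rho^2$. Now apply (6) with $R=\infty$. ∎

### 6.2 An expression for the scores

The $s$-derivative of $\rho^{1/2+s}\tilde A(t-is\beta)\rho^{1/2-s}$ is $\beta\rho^{1/2+s}[W,\tilde A(t-is\beta)]\rho^{1/2-s}$. Integrate over $|s|\le1/2$ and take the trace against $[\tilde A(t),E_a]$. The two boundary contributions are complex conjugates, so
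$$\phi_{aA}(t)=\beta\int_{-1/2}^{1/2}\operatorname{tr}\big([\tilde A(t),E_a]\,\rho^{1/2+s}\,[W,\tilde A(t-is\beta)]\,\rho^{1/2-s}\big)\,ds.\tag{7}$$
Put $u_A=\sum_ak(A,a)|w_a|$. Then (1), Lemma 7(2) and Fact 5 give
$$|\phi_{aA}(t)|\le\Gamma(1+|t|)^{2p}k(a,A)u_A,\qquad\|u\|_\omega\le C\|w\|_\omega.\tag{8}$$

### 6.3 Proof of Theorem 10(a)

Write $G_{aA}=\int g(t)\phi_{aA}(t)\,dt$. By (8), $|G_{aA}|\le\Gamma k(a,A)u_A$, and so $\|G^{\rm c}\|_\omega\le\Gamma\|w\|_\omega$.

Fix $A$ and consider the entire function
$$F(z)=\rho^{1/4}e^{-izH}[W,\tilde A(z)]e^{izH}\rho^{1/4},$$
which is bounded on horizontal strips. Substituting $2y=-s\beta$ in (7) gives
$$\sum_aw_aG_{aA}=2\int_{-\beta/4}^{\beta/4}dy\int g(t)\operatorname{tr}\big(F(t)^\dagger F(t+2iy)\big)\,dt .$$
The function $z\mapsto\operatorname{tr}(F(\bar z)^\dagger F(z+2iy))$ is entire, and $g$ has no poles in $|\operatorname{Im}z|<\beta/4$. Move the inner contour to $\mathbb R-iy$ and take real parts:
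$$\sum_aw_aG_{aA}=2\int_{-\beta/4}^{\beta/4}dy\int\operatorname{Re}g(t-iy)\,\|F(t+iy)\|_{\rm F}^2\,dt ,$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. In this strip,
$$\operatorname{Re}g(t-iy)\ge\frac{\cos(2\pi y/\beta)}{\beta\cosh(2\pi t/\beta)}\ge0 .$$
On the disc $|t+iy|\le\beta/8$ this is at least $1/(2\beta)$. Since $\|F\|_{\rm F}^2$ is subharmonic, its mean over the disc is at least $\|F(0)\|_{\rm F}^2$. Hence
$$\sum_aw_aG_{aA}\ge\frac{\pi\beta}{64}\|[W,\tilde A]\|_\rho^2.\tag{9}$$

Finally, write
$$\langle w,G^{\rm c}\rangle_\omega=\sum_A\omega_A^2\sum_aw_aG_{aA}+\sum_{a,A}(\omega_a^2-\omega_A^2)w_aG_{aA}.$$
The first sum is at least $\Gamma^{-1}\|w\|_\omega^2$, by (9) and Lemma 11. By (2),
$$|\omega_a^2-\omega_A^2|\le2\omega_a\omega_A(1+d(a,A))^{D+1}/R.$$
So Schur's test bounds the second sum in absolute value by $\Gamma R^{-1}\|w\|_\omega^2$. Taking $R=e^{C(\beta+M)}$ with $C$ large finishes the proof. ∎

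### 6.4 Proof of Theorem 10(b)

Since $\rho$ commutes with $H$, we have $\operatorname{tr}(\rho[K,O])=\operatorname{tr}(\rho[W,O])$ for every $O$. Together with (7), this gives $G^{\rm f}(\nu)=J(\nu)w$, where $J=J'+\lambda J''$ and
$$J'_{aa'}(\nu)=\beta\sum_A\int_{-1/2}^{1/2}\operatorname{tr}\big([\tilde A,E_a]\rho^{1/2+s}[E_{a'},\tilde A(-is\beta)]\rho^{1/2-s}\big)ds,$$
$$J''_{aa'}(\nu)=\operatorname{tr}\big(\rho[E_{a'},[K,E_a]]\big).$$
Both matrices are real; for $J'$, conjugation sends $s$ to $-s$. Lemma 7(2) gives $|J'_{aa'}|\le\Gamma k(a,a')$. The entries of $J''$ are bounded by $C$ and vanish when $d(a,a')>3r$.

**Positivity at the true Hamiltonian.** Let $\nu=\mu$. For $v\in\mathbb R^m$, put $V=\sum_av_aE_a$ and expand $[H,V]=\sum_{P\in\mathcal P}y_PP$.

Work in an eigenbasis of $H$, with energies $\mathcal E_i$ and Gibbs weights $\rho_i$. Since $\rho_i-\rho_j=2\sqrt{\rho_i\rho_j}\sinh(\beta(\mathcal E_j-\mathcal E_i)/2)$ and $x\sinh x\ge x^2$,
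$$v^\top J''v=\sum_{i,j}(\rho_i-\rho_j)(\mathcal E_j-\mathcal E_i)|V_{ij}|^2\ge\beta\|[H,V]\|_\rho^2.\tag{10}$$

Next, $v^\top J'v=\beta\sum_A\int_{-1/2}^{1/2}\psi_A(s)\,ds$, where
$$\psi_A(s)=\operatorname{tr}\big([\tilde A,V]\rho^{1/2+s}[V,\tilde A(-is\beta)]\rho^{1/2-s}\big).$$
We have $\psi_A(0)=\|[\tilde A,V]\|_\rho^2$. The Jacobi identity gives
$$\psi_A'(s)=-\beta\operatorname{tr}\big([\tilde A,V]\rho^{1/2+s}\big[[H,V],\tilde A(-is\beta)\big]\rho^{1/2-s}\big).$$
By (1), Lemma 7(2), Cauchy–Schwarz and Fact 5,
$$\sum_A|\psi_A'(s)|\le\Gamma\sum_A\Big(\sum_ak(A,a)|v_a|\Big)\Big(\sum_Pk(A,P)|y_P|\Big)\le\Gamma\|v\|_2\|y\|_2 .$$

Apply Lemma 11 to $\sum_A\psi_A(0)$ and to (10). For some $\Gamma_1=e^{C(\beta+M)}$ we obtain
$$v^\top J'v\ge\Gamma_1^{-1}\|v\|_2^2-\Gamma_1\|v\|_2\|y\|_2,\qquad v^\top J''v\ge\Gamma_1^{-1}\|y\|_2^2 .$$
Set $\lambda=\Gamma_1^4$. Since $\Gamma_1\|v\|_2\|y\|_2\le\|v\|_2^2/(4\Gamma_1)+\Gamma_1^3\|y\|_2^2$,
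$$v^\top J(\mu)v\ge\frac3{4\Gamma_1}\|v\|_2^2.\tag{11}$$

**Nearby guesses.** For every $\nu$ we have $|J_{aa'}(\nu)|\le\Gamma k(a,a')$, so $\|G^{\rm f}\|_\omega\le\Gamma\|w\|_\omega$.

Change the two filtered operators in $J'$ one at a time. Lemma 7(2,3) gives
$$|J'_{aa'}(\nu)-J'_{aa'}(\mu)|\le\Gamma\|w\|_\infty^{1/2}\sum_A\sqrt{k(a,A)k(A,a')} .$$
The entries of $J''$ change by at most $C\|w\|_\infty$. By Schur's test, $\|J(\nu)-J(\mu)\|\le\Gamma\|w\|_\infty^{1/2}$.

With $v=\omega w$, Fact 5 and (11) now yield
$$\langle w,G^{\rm f}\rangle_\omega=v^\top\omega J(\nu)\omega^{-1}v\ge\Big(\frac3{4\Gamma_1}-\Gamma\|w\|_\infty^{1/2}-\frac\Gamma R\Big)\|w\|_\omega^2 .$$
Take $R=e^{C(\beta+M)}$ with $C$ large, and then $C_0$ large. The bracket is then at least $1/(4\Gamma_1)\ge1/\Gamma_0$ whenever $\|w\|_\infty\le1/\Gamma_0$. ∎

## 7 Measuring time-evolved operators on bounded blocks

Define
$$\Xi_a(t_1,t_2)=\sum_{A\in\mathcal A}A(t_1)[A(t_2),E_a].$$
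By (4), the scores are built from these operators:
$$\sum_A\phi_{aA}(t)=2\operatorname{Re}\iint f(t_1+i\beta/2)f(t_2)\operatorname{tr}\big(\rho\,\Xi_a(t+t_1,t+t_2)\big)\,dt_1dt_2.\tag{12}$$

**Theorem 12.** Let $\tau=1+2|t_1|+2|t_2|$. One can sample an integer $j\ge1$ with $\Pr[j]=2^{-j}$, a number $\alpha\in\mathbb C$, and finitely many Hermitian operators $O_i$ on disjoint sets of qubits, such that:

1. $\mathbb E\big[\alpha\bigotimes_iO_i\big]=\Xi_a(t_1,t_2)$;
2. $|\alpha|\prod_i\|O_i\|\le C\tau^D$ always;
3. each set has diameter at most $L=C\tau^{D+1}$ and lies within distance $C\tau j$ of $x_a$.

The expected sampling time is $2^{\mathcal O(L^D)}$.

Measuring the $O_i$ and multiplying $\alpha$ by the product of the outcomes therefore gives a bounded, unbiased estimate of $\operatorname{tr}(\rho\,\Xi_a)$. The proof uses constants $C_1,\zeta,C_2,C_3$, chosen in this order.

### 7.1 Sampling a cluster

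Partition $\mathbb Z^D$ into cubes of side $b=\lceil C_2\tau\rceil>r$, called *cells*. Distances between cells are $\ell_\infty$ distances in the coarse lattice, and cells at distance $1$ are adjacent. A term of $K$ meets at most $2^D$ cells, which are pairwise adjacent. The sets $S,S'$ below consist of cells that meet $\Lambda$.

Let $K_S$ be the sum of the terms of $K$ supported inside $\bigcup S$. Fix $A$, lying in the cell $c_A$. For $S\ni c_A$, let $\Phi_A(S)$ be $A(t_1)[A(t_2),E_a]$ with $K_S$ in place of $K$. Möbius inversion gives
$$\Xi_a(t_1,t_2)=\sum_A\sum_{S\ni c_A}\Delta_A(S),\qquad\Delta_A(S)=\sum_{c_A\in S'\subseteq S}(-1)^{|S\setminus S'|}\Phi_A(S').\tag{13}$$

The operator $\Phi_A(S')$ depends only on the connected component of $c_A$ in $S'$. Hence $\Delta_A(S)=0$ if $S$ is disconnected. It also vanishes if $S$ misses the support of $E_a$, because then every commutator is zero. Call the remaining pairs $(S,A)$ *relevant*.

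A connected set of $j$ cells is the range of a depth-first walk with $2j-2$ steps. For each relevant $S$, fix such a walk by a deterministic rule, starting at a cell that meets the support of $E_a$. Now sample as follows.

- Draw $j$ with probability $2^{-j}$.
- Draw a uniform starting cell meeting the support of $E_a$, and a uniform walk of $2j-2$ steps.
- If this is the chosen walk of a relevant $S$ with $|S|=j$, draw $A$ uniformly from the at most $3jb^D$ single-qubit Paulis in $S$. Otherwise output $\alpha=0$.

Each relevant pair appears with a known probability of at least $C_1^{-j}b^{-D}$, where $C_1\geq1$ depends only on $D$. Set $\zeta=1/(4eC_1)$.

### 7.2 Cutting the cluster

Group the cells into cubes of $\ell=\lceil C_3\tau b^{D-1}\rceil$ cells per side, called *blocks*. Their side is $\ell b\le C\tau^{D+1}$. Consider the $\ell$ translates of this grid by $(i,\dots,i)$ cells, $0\le i<\ell$. A term of $K_S$ is *cut* if it meets more than one block.

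At most $Cjb^{D-1}$ terms of $K_S$ meet more than one cell, and each of these is cut in at most $D$ translates. We can therefore choose a translate whose set $\mathcal C$ of cut terms satisfies $|\mathcal C|\le Cjb^{D-1}/\ell$. For $C_3$ large enough,
$$\vartheta:=\zeta^{-6^D}(\tau-1)|\mathcal C|\le j.\tag{14}$$

The operator $\Phi_A(S')$ is the difference of the two words $A(t_1)A(t_2)E_a$ and $A(t_1)E_aA(t_2)$. Choose one at random, with weight $+2$ or $-2$ respectively. It contains four exponentials of $K_{S'}$, with times $t_1,-t_1,t_2,-t_2$. Lay these end to end on the interval $[0,\tau-1]$.

Let $K'_{S'}$ be $K_{S'}$ without its cut terms. The Dyson series in the cut terms writes the word as
$$\sum_{q\ge0}\frac1{q!}\sum_{e_1,\dots,e_q\in\mathcal C}\int_{[0,\tau-1]^q}\chi\cdot\mathbf 1[S_0\subseteq S']\cdot U(S')\,du_1\cdots du_q .$$
Here:

- $U(S')$ is the word evolved with $K'_{S'}$, with $E_{e_i}$ inserted at position $u_i$;
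- $\chi=\prod_{l=1}^q(\pm i\nu_{e_l})$ has modulus at most $1$ and does not depend on $S'$;
- $S_0$ consists of $c_A$ and the cells met by the inserted terms.

Draw $q$ from the Poisson distribution of mean $\vartheta$, and draw the $e_i$ and $u_i$ uniformly. Put
$$O=\sum_{S_0\subseteq S'\subseteq S}(-1)^{|S\setminus S'|}U(S').\tag{15}$$
The sampling density is $e^{-\vartheta}\zeta^{-6^Dq}/q!$. So the mean of $e^\vartheta\zeta^{6^Dq}\chi\,O$ is the alternating sum in (13) for the chosen word.

We have $K'_{S'}=\sum_BK_{S'\cap B}$, summed over blocks $B$, and Pauli strings are tensor products. Thus $U(S')$ is a tensor product over blocks, whose factor on $B$ depends only on $S'\cap B$. The sum (15) then factors as well:
$$O=\bigotimes_BO_B .$$
Only the at most $j+2^D$ blocks meeting $S$ or the support of $E_a$ contribute. Each $O_B$ acts inside $\bigcup S\cup\operatorname{supp}E_a$, hence within distance $C\tau j$ of $x_a$.

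**Claim 13.** If $C_2$ is large enough in terms of $\zeta$, then $\|O\|\le2^j\zeta^{\,j-6^D(q+2)}$.

### 7.3 Proof of Theorem 12

Write each contributing factor as $O_B'+iO_B''$, with $O_B',O_B''$ Hermitian and of norm at most $\|O_B\|$. Keep one of the two at random, with weight $2$ or $2i$. The kept operators are the $O_i$.

Let $\alpha$ be the product of all the weights above, including $e^\vartheta\zeta^{6^Dq}\chi$, divided by the probability of $(S,A)$. Properties 1 and 3 hold by construction. Since $\prod_B\|O_B\|=\|O\|$, inequality (14) and Claim 13 give
$$|\alpha|\prod_i\|O_i\|\le C_1^jb^D\cdot2\cdot e^j\zeta^{6^Dq}\cdot2^{j+2^D}\cdot2^j\zeta^{\,j-6^D(q+2)}\le Cb^D(4eC_1\zeta)^j=Cb^D .$$
This is property 2.

Each $O_B$ is a sum of at most $2^{\ell^D}$ products of $\mathcal O(q+1)$ matrices on at most $L^D$ qubits. The time is therefore $\mathrm{poly}(j,q)\,2^{\mathcal O(L^D)}$, and $j$ and $q$ have bounded moments. ∎

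### 7.4 Proof of Claim 13

**Choosing isolated cells.** Mark the cells that meet $A$, $E_a$ or an inserted term. There are at most $2^D(q+2)$ of them. So at least $j-6^D(q+2)$ cells of $S$ are at distance at least $2$ from all marked cells. Among these, greedily choose a set $I$ with pairwise distances at least $4$. Then
$$7^D|I|\ge j-6^D(q+2),\qquad I\cap S_0=\emptyset .$$

Fix $S'\setminus I$, for which there are at most $2^j$ choices. Let $z\in\{0,1\}^I$ record which cells of $I$ belong to $S'$, and write $U(z)$ for $U(S')$. It suffices to show
$$\Big\|\sum_{z\in\{0,1\}^I}(-1)^{|z|}U(z)\Big\|\le\zeta^{7^D|I|}.\tag{16}$$

For $c\in I$, let $N_c$ be the union of the cells at distance at most $1$ from $c$. No term meets two of these regions, and every term that meets $c$ lies inside $N_c$. Decompose
$$K'_{S'}=K_0+K_{\rm out}+\sum_{c\in I}V_c,\qquad K_0=\sum_{c\in I}K_c(z_c).$$
Here $K_c(z_c)$ collects the terms inside $N_c$, $V_c$ collects those crossing the boundary of $N_c$, and $K_{\rm out}$ collects the rest. Only $K_0$ depends on $z$. It commutes with $K_{\rm out}$, with $A$, with $E_a$ and with every inserted term.

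**Removing $K_0$.** The word has the form
$$U(z)=P_0\,e^{i(s_1-s_0)K'_{S'}}P_1\cdots e^{i(s_h-s_{h-1})K'_{S'}}P_h .$$
The $P_l$ are Pauli strings commuting with $K_0$. The times satisfy $s_0=s_h=0$ and $\sum_l|s_l-s_{l-1}|\le\tau$.

Replace each $P_l$ by the equal operator $e^{-is_lK_0}P_le^{is_lK_0}$. The $l$-th exponential becomes $Y_l(s_l)$, where
$$Y_l(s)=e^{is_{l-1}K_0}e^{i(s-s_{l-1})K'_{S'}}e^{-isK_0}.$$
This operator solves
$$Y_l'(s)=iY_l(s)\Big(K_{\rm out}+\sum_{c\in I}V_c(s;z_c)\Big),\qquad Y_l(s_{l-1})=\mathbb 1,\tag{17}$$
where $V_c(s;z_c)=e^{isK_c(z_c)}V_ce^{-isK_c(z_c)}$. So $U(z)$ depends on $z$ only through these boundary operators.

**Each cell contributes a small factor.** The operators $V_c$ and $K_c(1)-K_c(0)$ have at most $Cb^D$ terms each, and their supports are at least $b-2r$ apart. By (3) and Fact 6, for $|s|\le\tau$,
$$\|V_c(s;1)-V_c(s;0)\|\le\xi:=C\tau b^{2D}e^{v_{\rm LR}\tau-b}.$$
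For $C_2$ large enough, $\tau\xi\le\zeta^{7^D}$ for all $\tau\ge1$.

Extend $V_c(s;z_c)$ to $z_c\in[0,1]$ by linear interpolation, and extend $U(z)$ through (17). The generator stays Hermitian, so the propagators stay unitary. By Duhamel's formula, differentiating in $z_c$ inserts one factor $\pm i(V_c(s;1)-V_c(s;0))$, integrated over a total time of at most $\tau$. This factor does not depend on $z$. Hence
$$\Big\|\prod_{c\in I}\partial_{z_c}U(z)\Big\|\le(\tau\xi)^{|I|}.$$
Up to sign, the sum in (16) is the integral of this mixed derivative over $[0,1]^I$. This proves (16). ∎

## 8 The learning algorithm

### 8.1 Estimating all coordinates of a score

**Lemma 14.** Given $\nu$ and $\eta,\delta'\in(0,1/2]$, each score can be estimated to $\ell_\infty$ error $\eta$, with probability at least $1-\delta'$, using the following resources.

(a) For $G^{\rm c}$, with $M=1$ and $\eta=e^{-\mathcal O(\beta)}$: $e^{\mathcal O(\beta)}\log(n/\delta')$ copies and range $L=\mathcal O(\beta^2)$.

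(b) For $G^{\rm f}$: $\Gamma\eta^{-2}\log(n/\delta')$ copies and range $L=\mathcal O(T^{D+1})$, where
$$T=C\beta\log\big(1+\beta+M^{-1}\log(1/\eta)\big).$$

In both cases the expected time is $2^{\mathcal O(L^D)}n$ per copy.

*Proof.* We first describe a *trial*, which estimates one coordinate from one copy. Let $\sigma(t)=e^{-|t|/\beta}/(2\beta)$. By (4) and the definition of $g$, for $|y|\le\beta/2$,
$$(1+|t|)^D\frac{|f(t+iy)|}{\sigma(t)}\le\Gamma e^{-\frac M4\cosh(t/\beta)},\qquad(1+|t|)^D\frac{g(t)}{\sigma(t)}\le\Gamma e^{-|t|/\beta}.\tag{18}$$

**Fine trials.** Draw $t_1,t_2$ independently from $\sigma$. If either exceeds $T$ in absolute value, record $0$. Otherwise use Theorem 12 to obtain an estimate $\hat\Xi$ of $\operatorname{tr}(\rho\,\Xi_a(t_1,t_2))$, and record
$$2\operatorname{Re}\frac{f(t_1+i\beta/2)f(t_2)}{\sigma(t_1)\sigma(t_2)}\,\hat\Xi .$$
By (18), the record is at most $\Gamma$ in absolute value. Without the cutoff its mean would be $\sum_A\phi_{aA}(0)$, by (12). The cutoff changes the mean by at most $\Gamma e^{-\frac M4\cosh(T/\beta)}$, which is at most $\eta/4$ for the stated $T$.

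The remaining part of the score is the mean of $\lambda[K,[K,E_a]]$. This Hermitian operator has norm at most $\Gamma$ and acts within distance $3r$ of $x_a$. We measure it directly, in trials of a second kind.

**Coarse trials.** Draw $t,t_1,t_2$ from $\sigma$, include the further weight $g(t)/\sigma(t)$, and cut off all three times at $T'=C\beta^2$. Theorem 12 gives $\|\Xi_a(s,s')\|\le C(1+|s|+|s'|)^D$. With (18), the bias from the cutoff is at most $\eta/8$.

Within the cutoff, modify $\Xi_a(t+t_1,t+t_2)$ by keeping only the $A$ within distance $L/4$ of $x_a$ and only the terms of $K$ within distance $L/2$. By Fact 6 and (3), this changes the operator by at most $Ce^{CT'-L/8}$. So $L=\mathcal O(\beta^2)$ makes the additional bias at most $\eta/8$. Measure twice the Hermitian part of the weighted operator directly. The record is again bounded by $\Gamma$.

**Sharing copies.** For each $a$ and each kind of trial, make the classical choices for $N_0=\lceil\Gamma\eta^{-2}\log(n/\delta')\rceil$ independent trials. Each trial acts inside a ball around $x_a$ of some radius $\varrho$, namely $C\tau j$, $3r$ or $L/2$. The distribution of $\varrho$ does not depend on $a$, and $\mathbb E\varrho^D\le C\beta^{2D}$.

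Define the *load* of a site $x$ as the number of trials with $d(x,x_a)\le2\varrho$. It is a sum of independent indicators, with mean at most $N_1=\lceil C\beta^{2D}\rceil N_0$. By the Chernoff bound, all $n$ loads are at most $2N_1$, except with probability $ne^{-N_1/3}\le\delta'/2$. We abort if this fails.

Take $4N_1$ copies, and process the trials in order of decreasing radius. Assign each trial to a copy on which its ball meets no earlier ball. Every earlier ball that meets it is counted in the load of its center. So at least half of the copies are available, and random probing finds one in at most two attempts on average. Each copy then receives a single measurement of range $L$.

Trials for the same $a$ are placed on different copies. Measuring other, disjoint sets on a copy does not change the distribution of a trial's outcome. For the analysis, imagine that extra copies are supplied instead of aborting. Then the records for a fixed $a$ and kind are independent and identically distributed. By Hoeffding's inequality and a union bound, all empirical means are within $\eta/4$ of their expectations, except with probability $\delta'/2$. The total error is at most $\eta$.

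There are $\mathcal O(nN_0)$ trials, each taking expected time $2^{\mathcal O(L^D)}$. ∎

### 8.2 Proof of Theorem 3

Let $\Gamma_*=e^{C_0(\beta+1)}$, $\varepsilon_i=2^{-i}/(4\Gamma_*^2)$ and $i_*=\lceil\log_2(1/\varepsilon)\rceil$. We run stages $i=0,\dots,i_*$ of Lemma 9, estimating each score by Lemma 14 on fresh copies. Stage $i$ is allowed failure probability $\delta\,2^{i-i_*-1}$, divided equally among its steps. These probabilities sum to less than $\delta$.

**Stage $0$.** Use the coarse score with $M=1$, starting from $\nu=0$. By Theorem 10(a), this reduces the error from $1$ to $\varepsilon_0$. It uses $e^{\mathcal O(\beta)}(\log(n/\delta)+i_*)$ copies and range $\mathcal O(\beta^2)$.

**Stage $i\ge1$.** Use the fine score with $M_i=1+c_0\gamma i$, where $c_0>0$ is a small constant. Now $\Gamma_0=\Gamma_*e^{C_0c_0\gamma i}$, so for small $c_0$,
$$2\Gamma_0^2\,\varepsilon_{i-1}=e^{2C_0c_0\gamma i}\,2^{-i}\le1 .$$
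Thus Theorem 10(b) applies wherever $\|w\|_\infty\le2\Gamma_0\varepsilon_{i-1}$. Lemma 9 reduces the error from $\varepsilon_{i-1}$ to $\varepsilon_i$. The final error is at most $\varepsilon_{i_*}\le\varepsilon$.

**Copies.** Stage $i$ uses at most $e^{C_4(\beta+M_i)}4^i(\log(n/\delta)+i_*-i)$ copies, where $C_4$ does not depend on $c_0$. Requiring also $C_4c_0\le\log2$, the total is at most
$$e^{\mathcal O(\beta)}\sum_{i=0}^{i_*}2^{(2+\gamma)i}\big(\log(n/\delta)+i_*-i\big)\le e^{\mathcal O(\beta)}\varepsilon^{-2-\gamma}\log(n/\delta).$$

**Range and time.** In stage $i\ge1$ we have $\log(1/\eta)=\mathcal O(\beta+i)$, so
$$M_i^{-1}\log(1/\eta)=\mathcal O(\beta+1/\gamma)$$
uniformly in $i$. Hence $T=\mathcal O(\beta\log(\beta/\gamma))$ in Lemma 14(b), which gives the stated range. The same bound covers stage $0$, because $D+1\ge2$. The running time follows from Lemma 14. ∎

## Appendix A. Proof of Lemma 7

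Restricting the normalizing integral to $|t|\le1/\Omega$ gives $\mathcal N\ge e^{-2M}/(C\Omega)$. For $z=t+iy$ with $|y|\le\beta/2$,
$$\Big|\frac{\sin\Omega z}{\Omega z}\Big|\le e^{\Omega|y|},\qquad\operatorname{Re}\cosh(z/\beta)=\cosh(t/\beta)\cos(y/\beta)\ge\tfrac12\cosh(t/\beta).$$
This proves the first part of (4). The second part follows by shifting the contour, since $P(z)$ is entire and bounded on horizontal strips. In particular,
$$\int(1+|t|)^{p+1}|f(t+iy)|\,dt\le\Gamma.\tag{19}$$

The factor $e^{-M\cosh(t/\beta)}$ decreases in $|t|$. By Chebyshev's association inequality, removing it and renormalizing can only raise the mean of an increasing function of $|t|$. Rescaling $t$ by $\Omega$ then gives
$$\int f(t)\,|t|(1+|t|)^p\,dt\le C/\Omega,\tag{20}$$
with $C$ independent of $\Omega$, $M$ and $\beta$.

For $s\ge0$ we have $\min\{1,e^{v_{\rm LR}|t|-s}\}\le C(1+|t|)^p(1+s)^{-p}$. So Fact 6 implies
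$$\|[P(t),Q]\|\le C(1+|t|)^pk(x,y).\tag{21}$$

The operator $[K,P]$ has norm at most $C$ and is supported within distance $3r$ of $x$, so it also obeys (21). From $P(t)-P=i\int_0^t[K,P](s)\,ds$ we get
$$\|P(t)-P\|\le C|t|,\qquad\|[P(t)-P,Q]\|\le C|t|(1+|t|)^pk(x,y).$$
Integrating against $f$ and using (20) proves item 1.

Item 2 follows from (4), (19) and (21). So does the first bound in item 3, because $\|[P(t),Q(t')]\|=\|[P(t-t'),Q]\|$.

Finally, (3) and (21) give $\|P(t)-P^H(t)\|\le C\|w\|_\infty(1+|t|)^{p+1}$. Hence the last commutator in item 3 has norm at most $\Gamma\|w\|_\infty$. By item 2, its norm is also at most $\Gamma k(x,y)$. The geometric mean of the two bounds is the claim. ∎
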